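# A Short Proof of the Sample Cost Bound for Prior-Guided Successive Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge can lower the cost of hyperparameter optimization (HPO). Hennig et al. quantify this effect by an explicit, prior-dependent budget at which Prior-Guided Successive Halving (PSH) returns an $\epsilon$-best configuration with probability $1-\delta$. We give a short, self-contained proof with the same constants. It consists of one observation about the returned arm and one Gaussian tail estimate, and it applies to every stopping rule. The printed theorem needs two corrections of notation to agree with its original proof, and we show that it is false if neither is made. After correction, its budget condition alone suffices in the Gaussian model, and its accuracy condition alone suffices for arbitrary learning curves.

## 1 Introduction

Every evaluation in HPO trains a model, so the number of evaluations drives both running time and energy use. Two common remedies are to discard weak configurations early, as Successive Halving (SH) does [4, 5], and to start from a belief about which configurations are good.

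Hennig et al. [3] combine the two in PSH, which ranks configurations by a Gaussian process (GP) prediction of their final performance. Their main result is a worst-case budget bound that falls as the prior favors the best configuration more strongly. It appears as Theorem 6.4 with estimated gaps and as Theorem B.2 with true gaps.

Their proof, the only one we know of, has two cases, each resting on a different lemma of Atsidakou et al. [1]. One of these lemmas controls whether the best arm survives a round. We show that survival need not be analyzed. The returned arm must match or beat the best arm in some round. The difference of the two predictions is Gaussian, and the budget condition places its mean enough standard deviations above zero. A union bound finishes the proof.

**Contributions.**

1. We prove both forms of the worst-case bound without using any result from the bandit literature (Theorem 3).
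2. The proof covers reused observations, GP extrapolation with any kernel, and any stopping rule. Its two lemmas also give the expected-risk bound of [3] (Theorem 2).
3. We show by a counterexample that the printed statement has to be corrected (Proposition 4).

## 2 Related Work

We draw on two lines of work: (i) analyses of halving algorithms and (ii) best-arm identification (BAI) with priors.

### 2.1 Halving Algorithms and HPO

Karnin et al. [5] analyze SH by counting, in each round, the arms that overtake the best arm. Zhao et al. [10] obtain $\epsilon$-error bounds by dividing the tolerance among the rounds. Jamieson and Talwalkar [4] and Li et al. [7] compare arms through deterministic error envelopes, and Theorem 3(c) is an elementary argument of that kind. Our union bound is the classical one for uniform sampling [2]. Drawing all observations in advance is also standard [6].

### 2.2 Priors in Best-Arm Identification

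Atsidakou et al. [1] introduced the prior-biased exponent that appears below. Their analysis uses fresh i.i.d. rewards in every round, and they note that it gives no guarantee when samples are kept. Nguyen et al. [9] give a fully Bayesian analysis of non-adaptive allocations. Li et al. [8] analyze halving with posterior scores and cumulative samples, for a threshold objective.

The closest argument to ours is Case 2 in Appendix B.2 of [3]. It applies a union bound over pairwise comparisons to instances with a second $\epsilon$-best arm. We extend this idea to all instances and prove the pairwise estimate directly for GP predictions.

## 3 Background

We use two textbook facts.

**Gaussian Conditioning.** Let $(X,Y)$ be jointly Gaussian with $\operatorname{Var}X>0$, and put $\rho=\operatorname{Cov}(X,Y)/\operatorname{Var}X$. Then
$$
Y\mid X\ \sim\ \mathcal N\big(\mathbb EY+\rho(X-\mathbb EX),\ \operatorname{Var}Y-\rho^2\operatorname{Var}X\big). \tag{1}
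$$

**Gaussian Tail.** For $Z\sim\mathcal N(0,1)$ and $z\ge0$,
$$
\mathbb P(Z\ge z)=\int_0^\infty \frac{e^{-(z+u)^2/2}}{\sqrt{2\pi}}\,du\ \le\ \tfrac12e^{-z^2/2}. \tag{2}
$$

## 4 Problem Setting

**Bandit Model.** There are $K\ge3$ arms. Arm $j$ has a learning curve $f_j$ on $[0,B]$ with final performance $\mu_j=f_j(B)$. Its $t$-th evaluation returns $y_{j,t}=f_j(b_t)+\zeta_{j,t}$, where the fidelities $b_t$ are fixed. The noise terms are independent, with $\zeta_{j,t}\sim\mathcal N(0,\sigma_j^2)$.

**Priors.** The learner models the curves as independent GPs with constant means $\nu_j$ and a common kernel $k$, where $k(B,B)=\sigma_0^2>0$. It uses a positive likelihood variance $\sigma^2\ge\max_j\sigma_j^2$.

We write $\mathbb P$ for the law in which the curves follow this prior. For an arbitrary $\mu\in\mathbb R^K$, we write $\mathbb P_\mu$ for that law conditioned on the final performances being $\mu$. The prior means may thus be arbitrarily wrong. The kernel $k\equiv\sigma_0^2$ gives *flat curves*, for which $\mathbb P_\mu$ is the ordinary Gaussian bandit with fixed means. This is the setting of the lemmas that [3] takes from [1].

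**Objective.** Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $j^*$ be an optimal arm and $\Delta_j=\mu_{j^*}-\mu_j$. Call $j$ *bad* if $\Delta_j>\epsilon$. The error event $\mathcal E_\epsilon$ is that the returned arm $J$ is bad.

## 5 Prior-Guided Successive Halving

**Algorithm 1 (PSH [3], with any stopping test).** Given a budget $N$, set $R=\lceil\log_2K\rceil$ and $S_0=\{1,\dots,K\}$. For $r=0,\dots,R-1$:

1. Bring every arm in $S_r$ to a total of $n_r=\lfloor N/(R|S_r|)\rfloor$ evaluations.
2. For $j\in S_r$, compute the GP posterior mean $\hat\mu_{j,r}$ of $\mu_j$ from $y_{j,1},\dots,y_{j,n_r}$.
3. If the stopping test fires or $r=R-1$, return $J\in\arg\max_{j\in S_r}\hat\mu_{j,r}$.
4. Otherwise, let $S_{r+1}$ consist of the $\lceil|S_r|/2\rceil$ arms of $S_r$ with the largest predictions.

The counts $n_r$ are deterministic and nondecreasing. Each round costs at most $N/R$, so the consumed budget satisfies $N_{\rm used}\le N$. We regard all $y_{j,t}$ as drawn in advance. Then $\hat\mu_{j,r}$ is defined for every arm and round, whether or not PSH computes it.

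**Noise Model.** The GP posterior variance $s_r^2>0$ of $\mu_j$ after $n_r$ evaluations depends on neither the arm nor the observed values. The precision gained from the data,
$$
p_r=\frac1{s_r^2}-\frac1{\sigma_0^2},
$$
is nondecreasing in $r$. The *total observation variance* $\Sigma$ is any positive constant with $p_0\ge N/(R\Sigma)$. Hence
$$
p_r\ge\frac N{R\Sigma}\qquad\text{for all } r. \tag{3}
$$
For flat curves, $p_r=n_r/\sigma^2$. If $RK$ divides $N$, we may therefore take $\Sigma=K\sigma^2$. This is the sum of observation variances in [1], where rounding is ignored.

## 6 Theoretical Guarantees

We state the expected-risk bound first and the main, worst-case bound second. Their proofs are in Appendix A, and neither depends on the other. The following assumption enters only parts (b) and (c) of Theorem 3.

**Assumption 1 (GP accuracy).** There is a function $\xi>0$ such that, for the instance at hand and for each $j$ and $r$, the event $|\hat\mu_{j,r}-\mu_j|>\xi(n_r)$ has probability at most $\delta_{\rm GP}=\delta/(4RK)$.

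This is Assumption 6.1 of [3], with the failure probability that paper fixes in its Table 1 and Appendix B.3. Its main text writes $\delta$ there.

**Theorem 2 (Expected risk).** Let $A_r=p_r/4+1/(4\sigma_0^2)$ and $C_{r,\epsilon}=\big(2A_r\epsilon\sqrt{4\pi\sigma_0^2}\big)^{-1}$. For every stopping test and every arm $i$,
$$
\mathbb P(\mathcal E_\epsilon,\ j^*=i)\le\sum_{r=0}^{R-1}C_{r,\epsilon}\sum_{j\ne i}\exp\Big(-\frac{(\nu_i-\nu_j)^2}{4\sigma_0^2}\Big)\exp\Big(-\frac{p_r\epsilon^2}4\Big).
$$

The bound decreases in $p_r$, and (3) gives $p_r\ge n_r/\Sigma$. Substituting $n_r/\Sigma$ yields the right-hand side of Theorem 6.2 in [3]. That statement leaves the random index $j^*$ outside the expectation, so we have fixed its value. The total risk is bounded by the sum over $i$.

For the worst-case bound, define for $x>0$ and $j\ne j^*$
$$
\Lambda=\ln\frac{2R(\frac K2-1)}{\delta},\qquad
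T_j(x)=\frac{4R\Sigma}{x^2}\Big[\Lambda-\frac{(\nu_{j^*}-\nu_j)\,x}{2\sigma_0^2}\Big].
$$
Note that $\Lambda>0$. The true and estimated gaps of [3] are
$$
\Delta_{\epsilon,j}=\max\{\epsilon,\Delta_j\},\qquad
\tilde\Delta_{j,r}=\max\{\epsilon,\ \hat\mu_{j^*,r}-\hat\mu_{j,r}-2\xi(n_r)\}.
$$

**Theorem 3 (Worst-case bound).** Fix any $\mu$ and any stopping test.

**(a) True gaps.** If $N\ge\max_{j\ne j^*}T_j(\Delta_{\epsilon,j})$, then $\mathbb P_\mu(\mathcal E_\epsilon)\le\delta$.

**(b) Estimated gaps.** Let $\mathcal C$ be the event that $N_{\rm used}\ge\max_{j\ne j^*}T_j(\tilde\Delta_{j,r})$ in some round $r$. Under Assumption 1, $\mathbb P_\mu(\mathcal E_\epsilon\cap\mathcal C)\le\delta$.

**(c) Accurate predictions.** Under Assumption 1, if $\xi(n_r)\le\epsilon/2$ for all $r$, the error probability is at most $\delta/4$. This part holds for arbitrary learning curves, noise and predictors.

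The condition in (b) is random, so (b) bounds the probability that it holds and PSH errs. In particular, if it holds almost surely, PSH succeeds with probability at least $1-\delta$.

## 7 Comparison with the Original Analysis

### 7.1 From the Printed Statement to Theorem 3

Part (a) is Theorem B.2 of [3]. Theorem 6.4 of [3] assumes both a budget condition (i) and an accuracy condition (ii). Part (b) uses only (i). Part (c) uses only (ii), relaxed from $\epsilon/4$ to $\epsilon/2$.

In two places we follow the proof in [3] instead of its main text:

- The text calls $\Sigma$ a posterior variance, or a sum of posterior variances. The proof uses it as the sum of *observation* variances from [1].
- Condition (ii) is printed as $\xi(N_{\rm used})\le\epsilon/4$. The proof uses the *per-arm* condition $\xi(n_r)\le\epsilon/4$.

**Proposition 4 (A correction is necessary).** Suppose $\Sigma$ is the sum of the posterior variances and (ii) is read as $\xi(N_{\rm used})\le\epsilon/4$. Then there is an instance with flat curves and $\delta=0.1$ on which Assumption 1, (i) and (ii) all hold, but PSH errs with probability above $0.49$.

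The instance is given in Appendix B.

### 7.2 What the Proof Removes

The original proof treats instances without a second $\epsilon$-best arm separately. For them it invokes the counting argument of [1, Lemma 4] and conditions on the survival of $j^*$ round by round. With reused samples, such conditioning changes the law of the predictions.

We need neither this case, nor the counting, nor the conditioning. One application of the AM–GM inequality makes the tail bound (2) available, and its factor $\frac12$ pays for a union bound over all $K-1$ competitors. The same inequality handles underestimated gaps, which gives part (b).

The proof never uses the fraction of arms eliminated. Indeed, under the condition in (a), PSH may stop after round $0$, having spent at most $N/R$.

## 8 Conclusion

The worst-case guarantee for PSH follows from comparing the returned arm directly with the best arm. The prior shifts the mean of this Gaussian comparison, and that shift accounts for the prior term in the budget.

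**Limitations.** Parts (a) and (b) use the Gaussian model of Section 4, with shared hyperparameters fixed in advance. Arbitrary deterministic curves and fitted hyperparameters are covered only by (c). There, accuracy is needed from round $0$ on, since otherwise the best curve could start lowest and be discarded at once.

Condition (i) refers to the true best arm, whereas the stopping test implemented in [3] substitutes the current leader. Theorem 3 applies to that implementation, but passing its test does not by itself certify the output. For example, take flat curves, give a bad arm the strictly largest prior mean, and let $\sigma_0\to0$. With probability tending to one, that arm leads, the threshold is negative, and PSH returns it.

## Appendix A Proofs of the Theoretical Guarantees

### A.1 Comparing Two Arms

**Lemma 5.** In every run there is a round $r$ with $\hat\mu_{J,r}\ge\hat\mu_{j^*,r}$.

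*Proof.* Take the last executed round in which $j^*$ is active. In that round, either $J$ is returned as the leader, or $J$ is kept and $j^*$ is discarded. ∎

**Lemma 6.** For $i\ne j$, let $\beta_{ij}=(\nu_i-\nu_j)/\sigma_0^2$. Under $\mathbb P_\mu$, the variable $U=(\hat\mu_{i,r}-\hat\mu_{j,r})/s_r^2$ is Gaussian with mean $p_r(\mu_i-\mu_j)+\beta_{ij}$ and variance at most $2p_r$.

*Proof.* First let $\sigma_j=\sigma$. Under $\mathbb P$, the pair $(\mu_j,\hat\mu_{j,r})$ is jointly Gaussian with both means equal to $\nu_j$. The residual $\mu_j-\hat\mu_{j,r}$ has variance $s_r^2$ and is uncorrelated with $\hat\mu_{j,r}$, so
$$
\operatorname{Cov}(\mu_j,\hat\mu_{j,r})=\operatorname{Var}\hat\mu_{j,r}=\sigma_0^2-s_r^2.
$$
Applying (1) with $\rho=1-s_r^2/\sigma_0^2=p_rs_r^2$ gives
$$
\hat\mu_{j,r}/s_r^2\ \big|\ \mu_j\ \sim\ \mathcal N\big(p_r\mu_j+\nu_j/\sigma_0^2,\ p_r\big).
$$
The prediction is a fixed affine function of the observations, so taking $\sigma_j<\sigma$ only lowers this variance. The arms are independent, and subtracting proves the claim. ∎

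### A.2 Expected Risk

*Proof of Theorem 2.* The integration follows [3, Appendix B.1]. By Lemma 5, an error with $j^*=i$ requires some $j\ne i$ and $r$ with $x:=\mu_i-\mu_j>\epsilon$ and $U\le0$. For such $x$, Lemma 6 gives
$$
\mathbb P_\mu(U\le0)\le\mathbb E_\mu e^{-xU/2}\le\exp\big(-p_rx^2/4-\beta_{ij}x/2\big).
$$
Under the prior, $x\sim\mathcal N(\nu_i-\nu_j,2\sigma_0^2)$. Multiplying by this density cancels the term linear in $x$. Hence the pair $(j,r)$ contributes at most
$$
\frac{e^{-(\nu_i-\nu_j)^2/(4\sigma_0^2)}}{\sqrt{4\pi\sigma_0^2}}\int_\epsilon^\infty e^{-A_rx^2}\,dx.
$$
Inserting the factor $x/\epsilon\ge1$ bounds the integral by $e^{-A_r\epsilon^2}/(2A_r\epsilon)$. Use $A_r\ge p_r/4$ in the exponent and sum over $j$ and $r$. ∎

### A.3 Worst-Case Bound

*Proof of Theorem 3.* Call an arm $j$ *resolved* if $N\ge T_j(x)$ for some $0<x\le\Delta_j$. This property depends on $\mu$ but not on the observations.

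Let $j$ be resolved and write $\beta=\beta_{j^*j}$. By (3), the inequality $N\ge T_j(x)$ implies $p_rx^2/4+\beta x/2\ge\Lambda$ for every $r$. By AM–GM,
$$
p_r\Delta_j+\beta\ \ge\ p_rx+\beta\ \ge\ \frac{p_rx}2+\frac{2\Lambda}x\ \ge\ \sqrt{2p_r}\,\sqrt{2\Lambda}.
$$
By Lemma 6, the mean of $\hat\mu_{j^*,r}-\hat\mu_{j,r}$ is thus positive and at least $\sqrt{2\Lambda}$ standard deviations. So (2) gives $\mathbb P_\mu(\hat\mu_{j,r}\ge\hat\mu_{j^*,r})\le\frac12e^{-\Lambda}$. If every bad arm is resolved, Lemma 5 and a union bound yield
$$
\mathbb P_\mu(\mathcal E_\epsilon)\le\frac{R(K-1)}2\,e^{-\Lambda}=\frac{K-1}{2(K-2)}\,\delta\le\delta. \tag{4}
$$

**(a)** Every bad arm is resolved with $x=\Delta_j$, so (4) applies.

**(b)** By (4), we may assume that some bad arm $j$ is unresolved. On $\mathcal C$ we have $N\ge T_j(\tilde\Delta_{j,r})$ for some $r$, which forces $\tilde\Delta_{j,r}>\Delta_j>\epsilon$. Then $\hat\mu_{j^*,r}-\hat\mu_{j,r}>\Delta_j+2\xi(n_r)$, so one of these two predictions is off by more than $\xi(n_r)$. Hence $\mathbb P_\mu(\mathcal C)\le2R\delta_{\rm GP}\le\delta$.

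**(c)** Outside an event of probability at most $RK\delta_{\rm GP}=\delta/4$, every prediction is within $\epsilon/2$ of its target. Lemma 5 then gives $\mu_J\ge\mu_{j^*}-\epsilon$. ∎

**Remark.** Theorem B.2 of [3] writes $\log_2K$ in place of $R$ inside $\Lambda$, and its proof assumes $K\ge4$. With that choice, the factor $\frac{K-1}{2(K-2)}$ in (4) is multiplied by $R/\log_2K$. The product is $\frac34$ for $K=4$ and at most $\frac23\cdot\frac32=1$ for $K\ge5$, so that version holds too.

## Appendix B Counterexample to the Literal Statement

*Proof of Proposition 4.* Take flat curves with $K=1024$, so that $R=10$. Let $\sigma_j=\sigma=\sigma_0=1$ and $\nu_j=0$ for all $j$. Set $\epsilon=1/32$, $\mu_1=2\epsilon$, and $\mu_j=0$ for $j>1$. Choose $N=10\cdot2^{20}$. Then $n_0=1024$, and $N_{\rm used}=2^{20}$ after round $0$.

*Assumption 1.* After $n$ evaluations, the prediction error of arm $j$ is $(\sqrt n\,Z-\mu_j)/(n+1)$ with $Z$ standard normal. Its absolute value is at most $\xi(n):=8/\sqrt n$ unless $|Z|>7$. By (2), this exception has probability at most $e^{-49/2}<\delta_{\rm GP}$.

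*Condition (ii).* We have $\xi(2^{20})=1/128=\epsilon/4$.

*Condition (i).* The posterior variances sum to $1024/1025<1$, the prior term vanishes, and $\Lambda=\ln102200<12$. All estimated gaps are at least $\epsilon$, so the threshold is at most $40\cdot1024\cdot12<2^{20}$. This holds whether gaps are measured from the best arm or from the leader.

PSH therefore stops after round $0$ and returns the arm with the largest sample mean. Multiplied by $32$, the sample means are $2+Z_1,Z_2,\dots,Z_K$, with independent standard normal $Z_j$. PSH errs whenever $Z_1<0$ and some other $Z_j$ exceeds $2$. This has probability at least $\frac12(1-0.98^{1023})>0.49$. ∎
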